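# Minimax Uniform-PAC Bounds for Average-Reward Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Uniform-PAC bounds limit the number of mistakes of a learner at all accuracies at once. We extend them from episodic to average-reward reinforcement learning and determine their optimal order. For MDPs with $S$ states, $A$ actions and bias span at most $B$, we give a polynomial-time algorithm that, with high probability and for all $\varepsilon\in(0,1]$, is $\varepsilon$-optimal over the next $\tilde O(B/\varepsilon)$ steps at all but $\tilde O(BSA/\varepsilon^2)$ times. The window and the count are both optimal up to logarithms. The same algorithm has regret $\tilde O(\sqrt{BSAT})$ for every $T$, with no lower-order term. We also show that no PAC bound polynomial in the span is possible unless a bound on the span is known, in contrast to regret.

## 1 Introduction

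Managing a chronic illness or an inventory is a task without episodes: the learner always continues from wherever its own actions have left it. One would like such a learner to accumulate reward at the best possible rate, and also to have few bad stretches over its lifetime.

For episodic problems, Dann, Lattimore and Brunskill [1] combined these demands in the *Uniform-PAC* criterion, which bounds the number of $\varepsilon$-suboptimal episodes for every $\varepsilon$. Later work sharpened their bounds [2], added function approximation [3] and controlled the last iterate [4], always in bandit or episodic problems. The authors of [1] asked for an extension of the criterion and of its relations to regret to infinite horizons. They also asked for an infinite-horizon algorithm whose sample complexity is linear in the number of states.

We answer both questions for the average-reward objective.

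- **(a) The criterion.** Accuracy $\varepsilon$ must be judged over $\Omega(B/\varepsilon)$ steps. With such windows, Uniform-PAC bounds again imply regret bounds at only logarithmic loss.
- **(b) The optimal bound.** The minimax number of mistakes is $\tilde\Theta(BSA/\varepsilon^2)$, and one algorithm, RAMP, attains it at all accuracies. To our knowledge, RAMP is also the first average-reward algorithm with minimax regret, up to logarithms, at every sample size.
- **(c) A separation from regret.** Without prior knowledge of $B$, the window or the number of mistakes must grow almost like $B^{S-1}$.

**Notation and setup.** Playing the pair $x=(s,a)$ produces an *outcome* $(R,s')\sim P_x$, consisting of a reward $R\in[0,1]$ with mean $r(x)$ and a next state. We write $P_xf$ for the expectation of a function of the outcome. For an integer $B\ge1$, the class $\mathcal M_B$ consists of the MDPs for which some $\rho\in[0,1]$ and $h:\mathcal S\to[0,B]$ satisfy
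$$\rho+h(s)=\max_a\{r(s,a)+P_{s,a}h\}\quad\text{for all }s.$$
Let $\pi^\star(s)$ attain the maximum. The class contains all weakly communicating MDPs with bias span at most $B$, and hence all MDPs with diameter at most $B$ [5, 6].

The learner follows a single trajectory with pairs $x_t=(s_t,a_t)$ and rewards $R_t$. Let $\mathcal F_t$ be the history up to and including $s_t$, and let $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$. Define
$$\mathrm{Reg}(T)=\sum_{t=1}^T(\rho-R_t),\qquad \Delta_t(m)=\rho-\frac1m\,\mathbb E_t\sum_{i=t}^{t+m-1}R_i,\qquad N(\varepsilon,m)=\#\{t\ge1:\Delta_t(m)>\varepsilon\}.$$
The times counted by $N(\varepsilon,m)$ are called *mistakes*. The letter $C$ denotes universal constants that may change between occurrences, and $\tilde O$ hides polylogarithmic factors.

## 2 Uniform PAC and Existing Frameworks for Continuing Tasks

Two kinds of guarantee are standard in this setting.

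- *Regret* bounds control $\mathrm{Reg}(T)$ in expectation or with high probability [5–10].
- *PAC* bounds, in the sense of Kakade [11], count the times at which the next $m$ steps are not $\varepsilon$-optimal, for one given pair $(\varepsilon,m)$.

**Definition 1 (Uniform-PAC).** An algorithm is Uniform-PAC for $\delta$, with window $W$ and bound $F$, if on every MDP in the class
$$\mathbb P\big(\exists\,\varepsilon\in(0,1]:\ N(\varepsilon,W(\varepsilon))>F(\varepsilon)\big)\le\delta .$$

**Limitations of regret.** Consider an otherwise optimal agent that behaves arbitrarily badly for $k$ steps from each time $2^k$. This adds only a polylogarithmic amount to its expected regret, although its bad stretches never stop and keep getting longer. The regret of exploration [12] is a related local measure, designed to expose such stretches.

**Limitations of PAC.** A learner tuned to one accuracy may lose $\varepsilon/2$ per step forever. Identifying a good policy and stopping is no alternative, because along one trajectory the time this takes cannot be bounded polynomially in the span [13].

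### 2.1 Relationships between Performance Guarantees

The first result explains why the window must depend on $\varepsilon$. Resolving a near tie between two regions can require arbitrarily many trips between them, and each trip can cost order $B$.

**Theorem 1.** Let $\delta<1/3$, $\varepsilon\le1/8$ and $m\le B/(8\varepsilon)$. No algorithm achieves both of the following on every communicating MDP in $\mathcal M_B$ with four states and two actions:

- $N(\varepsilon,m)<\infty$ with probability at least $1-\delta$;
- sublinear regret with probability at least $1-\delta$.

Regret $\mathrm{poly}(B,S,A)\cdot\tilde O(\sqrt T)$ is attainable without knowing $B$ [9, 10]. Polynomial PAC bounds are not, even at a single accuracy.

**Theorem 2.** Fix $S\ge2$ and $A=2$. Suppose one algorithm satisfies $\mathbb P(N(1/8,W_B)>F_B)\le1/4$ for every $B$ and every communicating MDP in $\mathcal M_B$. Then $W_B+F_B=\Omega((B/\log B)^{S-1})$ as $B\to\infty$.

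The implication from Uniform-PAC to regret in [1] does carry over. Its proof needs a multiscale decomposition of time, since each accuracy now has its own window.

**Theorem 3.** Let $W$ and $\Gamma$ be nonincreasing, let the values of $W$ be powers of two, and let $B\le\varepsilon W(\varepsilon)\le\Gamma(\varepsilon)$. Suppose an algorithm is Uniform-PAC on $\mathcal M_B$ for $\delta$, with window $W$ and bound $\Gamma(\varepsilon)/\varepsilon^2$. Then with probability at least $1-2\delta$, for all $T$ and all $\varepsilon\in\{1,\frac12,\frac14,\dots\}$,
$$\mathrm{Reg}(T)\le C\varepsilon T+C\,\frac{\Gamma(\varepsilon)}{\varepsilon}\log\frac{2\Gamma(\varepsilon)}{\varepsilon\delta}.$$
In particular, $\Gamma(\varepsilon)=\Gamma_0\,\mathrm{polylog}(1/\varepsilon)$ gives regret $\tilde O(\sqrt{\Gamma_0T})$.

The three proofs are in Appendix A.

## 3 The RAMP Algorithm

RAMP (Restarted Ascent with Monitored Planning) takes $B$ and $\delta\in(0,1)$ as input. It keeps a separate learner, with its own data, for each *level* $j=0,1,\dots$. Level $j$ uses
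$$\varepsilon_j=2^{-j},\quad m_j=B2^j,\quad \ell_j=\lceil c_0\log_2(2SAm_j/\delta)\rceil,\quad L_j=c_1\ell_j^2,\quad \bar n_j=2^{\ell_j}.$$
Here $c_1$ is the constant of Lemma 7, and $c_0$ is a sufficiently large universal constant. When discussing one level we drop the index from $m_j,\ell_j,L_j,\bar n_j$.

**Data.** Each pair $x$ is either *empty*, as it is initially, or holds a *block* of size $n\in\{1,2,4,\dots,\bar n\}$. A block consists of $2n$ outcomes. Its first half is for training and has empirical measure $\hat P_x$. Its second half is for testing and has empirical measure $\check P_x$.

New outcomes go into a *buffer*. The buffer is full at $2$ outcomes if $x$ is empty, at $4n$ outcomes if $n<\bar n$, and never if $n=\bar n$. An *installation* replaces the block by the full buffer. A *rejection* makes $x$ empty. Both events open a new, empty buffer for $x$.

**Planning.** Let $b(x)=m\ell/n$, taking $n=1$ for empty pairs. Set $Q_V(x)=m$ if $x$ is empty, and otherwise
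$$Q_V(x)=\min\Big\{m,\ b(x)+\hat P_x\big[R+(1-\tfrac1m)V(s')\big]\Big\}.$$
Define
$$(\mathcal TV)(s)=\min\Big\{\max_aQ_V(s,a),\ 2B+\min_{\tilde s}\max_aQ_V(\tilde s,a)\Big\}.$$
To *plan* is to compute $V=\mathcal T^k0$ with $k=\lceil m\ln(m\bar n)\rceil$, together with a policy $\pi_j$ that is greedy for $Q_V$. Ties are broken by a fixed rule. Each level plans when it is first used.

**Testing.** For $x=(s,a)$ put $f_x=R+V(s')-V(s)$, so that $|f_x|\le3B$. The block at $x$ *passes* if
$$\hat P_xf_x-\check P_xf_x\le5\sqrt{L\,\check P_xf_x^2/n}+5BL/n. \tag{1}$$

```
Algorithm 1: RAMP
j ← 0
repeat forever                                   // one segment
    spent ← 0
    for up to m_j steps, stopping if interrupted:
        play x = (s, π_j(s)) in the current state s
        if level j is not frozen:
            add the outcome to level j's buffer for x
            spent ← spent + b(x)
            if the buffer is full: install it, Update(j), interrupt
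            else if spent > B: interrupt
    if interrupted: j ← 0   else: j ← j + 1

Update(j):
    plan
    while level j is not frozen and some block fails (1):
        reject the first such block, then plan
        if level j has now made SA rejections: freeze it for good
```

Level $j\ge1$ is reached only after $m_j/2$ steps. The first $T$ steps therefore take $\mathrm{poly}(S,A,B,T,\log(1/\delta))$ operations.

Several components have appeared before. Span constraints go back to [6, 7], and clipped discounted planning is used in [10]. The bonus of order $1/n$, and its analysis through approximate optimism, are due to Lee and Oh [14]. RAMP differs from these methods in two ways.

- It tests its own value function on held-out data and discards any block that the planner has overfitted.
- After each interruption it returns to the coarsest level, much like slow start in congestion control [15]. A fine level therefore cannot concentrate its exploration in long stretches.

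## 4 Uniform PAC Analysis

**Theorem 4.** Let $W(\varepsilon)$ be the least power of two that is at least $cB\varepsilon^{-1}\log_2(2/\varepsilon)$, for a large enough universal constant $c$. On every MDP in $\mathcal M_B$, from every initial state, RAMP satisfies the following.

1. With probability at least $1-\delta$, for all $\varepsilon\in(0,1]$,
$$N(\varepsilon,W(\varepsilon))\le C\,\frac{BSA}{\varepsilon^2}\log^6\frac{2BSA}{\varepsilon\delta}.$$
2. With probability at least $1-2\delta$, $\mathrm{Reg}(T)=\tilde O(\sqrt{BSAT})$ for all $T\ge1$.
3. For all $T\ge1$, $\mathbb E\,\mathrm{Reg}(T)\le C\sqrt{BSAT}\,\log^4(2BSAT/\delta)$.

### 4.1 Linear Dependence on the State Space through Rejection

The planned value function depends on the samples used to evaluate it. Concentration uniformly over all value functions would cost an extra factor $S$. Zhang, Chen, Lee and Du [16] avoid this factor in time-inhomogeneous episodic MDPs by a union bound over the possible histories of sample sizes. Their argument uses the independence of the data at one stage from the values at later stages. A stationary MDP has no such ordering.

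Rejection supplies one. Fix a possible history of installations and rejections. By a leave-one-out argument as in [17], a block is unlikely to fail its test, conditionally on all other blocks. Once rejected, it enters no later computation. The probabilities of successive rejections therefore multiply, and their product is small enough for a union bound over histories. For a fixed history, the test halves are independent of all value functions, so the method of [16] applies to them. Condition (1) transfers their accuracy to the training halves.

The test is related to the reusable holdout [18]. The counting of rejections resembles the analysis of resampling by Moser and Tardos [19].

### 4.2 Proof Sketch

Apart from estimation errors, any part of a segment loses $O(B)$ reward in expectation, however long it is. Fix a window length $m$ and put $\eta=B/m$. Since segment lengths double, a window meets only $O(\log(2/\eta))$ segments, unless it contains an interruption at a level with $m_j\lesssim m$. There are $\tilde O(SA/\eta)$ such interruptions in the learner's lifetime.

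The estimation errors that matter at accuracy $\eta$ sum to $\tilde O(BSA/\eta)$ at each level. At all but logarithmically many levels they are dominated by the bonus, which the segment has already paid for. Hence all but $\tilde O(SAm/\eta)$ windows lose only $O(B\log(2/\eta))$. The full proof is in Appendices C to E.

### 4.3 Discussion of the RAMP Bound

Theorem 1 shows that the window is optimal up to one logarithm. Theorem 5 in Appendix B shows that the count is optimal up to logarithms at every accuracy below a universal constant. For comparison, Kakade's bound for R-max [11] is $\tilde O(S^2Am^3/\varepsilon^3)$, which becomes $\tilde O(B^3S^2A/\varepsilon^6)$ for $m$ of order $B/\varepsilon$. It holds at a single accuracy.

The regret lower bound is $\Omega(\sqrt{BSAT})$ for $T\ge BSA$ and $B\gtrsim\log_AS$ [5]. It was matched for large $T$ in [8, 9]. The sharpest earlier bound we know is $\tilde O(\sqrt{BSAT}+BS^2A)$, due to Zamir, Zurek and Chen [10], which is optimal once $T\gtrsim BS^3A$. Theorem 4 covers the remaining range.

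Theorem 1 of [1] says that PAC bounds exclude sublinear expected regret. This does not contradict Theorem 4, because a window tolerates occasional exploratory steps. Sukenik and Merlis [20] found a similar effect for randomized policies in bandits.

## 5 Conclusion

The Uniform-PAC criterion extends to average-reward learning once the window grows with the required accuracy. Given a bound on the span, a single algorithm is optimal up to logarithms in mistakes, high-probability regret and expected regret. It remains open whether the logarithm in the window is necessary, and whether the same mistake bound holds without prior knowledge when the span is replaced by the diameter.

## References

[1] C. Dann, T. Lattimore, E. Brunskill. Unifying PAC and regret: Uniform PAC bounds for episodic reinforcement learning. NIPS, 2017.

[2] C. Dann, L. Li, W. Wei, E. Brunskill. Policy certificates: Towards accountable reinforcement learning. ICML, 2019.

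[3] J. He, D. Zhou, Q. Gu. Uniform-PAC bounds for reinforcement learning with linear function approximation. NeurIPS, 2021.

[4] J. Liu, Y. Li, R. Wang, L. F. Yang. Uniform last-iterate guarantee for bandits and reinforcement learning. NeurIPS, 2024.

[5] T. Jaksch, R. Ortner, P. Auer. Near-optimal regret bounds for reinforcement learning. JMLR, 2010.

[6] P. Bartlett, A. Tewari. REGAL: A regularization based algorithm for reinforcement learning in weakly communicating MDPs. UAI, 2009.

[7] R. Fruit, M. Pirotta, A. Lazaric, R. Ortner. Efficient bias-span-constrained exploration-exploitation in reinforcement learning. ICML, 2018.

[8] Z. Zhang, X. Ji. Regret minimization for reinforcement learning by evaluating the optimal bias function. NeurIPS, 2019.

[9] V. Boone, Z. Zhang. Achieving tractable minimax optimal regret in average reward MDPs. NeurIPS, 2024.

[10] G. Zamir, M. Zurek, Y. Chen. Optimal variance-dependent regret bounds for infinite-horizon MDPs. arXiv:2603.23926, 2026.

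[11] S. Kakade. On the sample complexity of reinforcement learning. PhD thesis, UCL, 2003.

[12] V. Boone, B. Gaujal. The regret of exploration and the control of bad episodes in reinforcement learning. ICML, 2023.

[13] A. Tuynman, R. Degenne, E. Kaufmann. Finding good policies in average-reward Markov decision processes without prior knowledge. NeurIPS, 2024.

[14] H. Lee, M. Oh. Minimax optimal reinforcement learning with quasi-optimism. ICLR, 2025.

[15] V. Jacobson. Congestion avoidance and control. SIGCOMM, 1988.

[16] Z. Zhang, Y. Chen, J. D. Lee, S. S. Du. Settling the sample complexity of online reinforcement learning. arXiv:2307.13586, 2023.

[17] A. Agarwal, S. Kakade, L. F. Yang. Model-based reinforcement learning with a generative model is minimax optimal. COLT, 2020.

[18] C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, A. Roth. The reusable holdout: Preserving validity in adaptive data analysis. Science, 2015.

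[19] R. Moser, G. Tardos. A constructive proof of the general Lovász local lemma. JACM, 2010.

[20] N. Sukenik, N. Merlis. Expected sample complexity in multi-armed bandits. arXiv:2610.09929, 2026.

# Appendices

## A Framework Relation Proofs

Put $\mathrm{gap}(s,a)=\rho+h(s)-r(s,a)-P_{s,a}h\ge0$. For any algorithm,
$$\sum_{i=t}^{t+n-1}(\rho-R_i)=G+M+h(s_{t+n})-h(s_t). \tag{2}$$
Here $G$ is the sum of the gaps, and $M$ is the sum of the martingale differences $r(x_i)+P_{x_i}h-R_i-h(s_{i+1})$.

### A.1 Proof of Theorem 1

There are two home states and two transit states. In home $i$, the action *stay* remains there and gives a Bernoulli reward with mean $\mu_i\in[1/4,1/3]$. The action *move* gives reward $0$ and enters a transit state. There both actions give reward $0$, and each step reaches the other home with probability $1/B$.

The optimality equation holds with $\rho=\max_i\mu_i$ and, up to a shift, with $h$ equal to $-\rho$ times the expected travel time to a fixed best home. Its span is at most $(2B+1)/3\le B$.

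Take $\mu_1=\mu_2=1/4$. At every time spent in transit,
$$\Delta_t(m)\ge\frac{B}{4m}\big(1-(1-1/B)^m\big)>\tfrac18\min\{1,B/m\}\ge\varepsilon.$$
By the first property, with probability above $2/3$ some home is visited only finitely often. So there are $i$ and $n$ such that home $i$ is visited at most $n$ times with probability above $1/3$.

Now change the measure as in Theorem 1 of [1], raising $\mu_i$ by $\zeta$. On this event the likelihood ratio of every finite history is at least $(1-4\zeta/3)^n$. For small $\zeta>0$ the event therefore still has probability above $1/3$. On it, the average reward almost surely has limit superior at most $1/4<\rho$. This contradicts the second property. ∎

### A.2 Proof of Theorem 2

Let $q=S-1$ and $D=B/q\ge1$. The states are $0,\dots,q$, and the initial state is $0$. The action *leave* gives reward $1/2$ and leads to state $0$. In a state $i<q$, the action *push* gives reward $0$ and advances to $i+1$ with probability $1/D$, staying at $i$ otherwise. In state $q$, *push* stays there and gives reward $\theta\in\{0,1\}$.

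For $\theta=0$ we have $\rho=1/2$ and $h=0$, so the MDP lies in $\mathcal M_1$. For $\theta=1$ we have $\rho=1$ and $h(i)=iD$, so it lies in $\mathcal M_B$. The hitting time $\tau$ of state $q$ has the same law in both. Take the $F_B$ to be integers and put $T=W_B+F_B$.

*The case $\theta=1$.* With probability at least $3/4$, the first time $t$ that is not a mistake satisfies $t\le F_B+1$. The expected average reward in its window is at least $7/8$, while rewards before $\tau$ are at most $1/2$. Hence $\mathbb P(\tau<t+W_B\mid\mathcal F_t)\ge3/4$, and so $\mathbb P(\tau\le T)\ge9/16$.

*The case $\theta=0$.* Put $k=\lceil\log_2(4T)\rceil$ and $K=W_1(F_1+k)$. If $\tau\le T$, then some interval of $K$ steps starting by time $T$ either contains $q$ advances or consists entirely of pushes. The first alternative has probability at most $T(K/D)^q$.

For the second, split the interval into $F_1+k$ windows. A window that does not start at a mistake has expected average reward at least $3/8$, so it consists entirely of pushes with conditional probability at most $1/4$. When there are at most $F_1$ mistakes, at least $k$ of the windows are of this kind. Therefore
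$$\tfrac9{16}\le\mathbb P(\tau\le T)\le\tfrac14+T4^{-k}+T(K/D)^q .$$
Since $T4^{-k}\le1/16$, we get $T\ge\frac14(D/K)^q$. Either $T>B^q$ or $K=O(\log B)$, and the claim follows in both cases. ∎

### A.3 Proof of Theorem 3

*A second-moment bound.* Let $Y$ be the left side of (2), with $n\ge B$. Suppose that $\mathbb E_tY\le\mu$, where $\mu\ge B$. Then $\mathbb E_tG\le2\mu$.

We use the identity $(h'-h)^2=h'^2-h^2+2h(h-h')$ and the inequality $h(s)-P_xh\le\mathrm{gap}(x)+1$. They give
$$\mathbb E_tM^2\le2n+2\,\mathbb E_t\sum_i\big(h(s_{i+1})-h(s_i)\big)^2\le2n+2B^2+4B(2\mu+n).$$
Since $|Y|\le n$, we also have $|Y|\le\min\{G,n\}+|M|+B$. Hence
$$\mathbb E_tY^2\le Cn\mu. \tag{3}$$

*Decomposing time.* Fix $\varepsilon=2^{-k}$ and write $W_i=W(2^{-i})$. For an offset $o\in\{1,\dots,W_k\}$, cut the times from $o$ onward into intervals of length $W_k$, said to have rank $k$. Recursively, an interval of rank $i\ge1$ starting at $t$ is split if $\Delta_t(W_i)>2^{-i}$. Its pieces have length $W_{i-1}$ and rank $i-1$.

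The intervals that are not split partition the times from $o$ onward, and the rank of each is known when it starts. One of rank $i$ has conditional expected regret at most $\mu:=2^{-i}W_i$, and $\mu\ge B$.

A mistake at accuracy $2^{-i}$ starts an interval of rank $i$ for at most a fraction $1/W_i$ of the offsets. When it does, it contributes at most $2^{1-i}W_i$ to the total $\mu$ of unsplit intervals of rank $i-1$. On the Uniform-PAC event there is therefore an offset for which the total $\mu$ at ranks below $k$ is at most
$$\sum_{i=1}^k2^{1-i}\,4^i\,\Gamma(\varepsilon)\le4\Gamma(\varepsilon)/\varepsilon.$$
The intervals of rank $k$ completed by time $T$ add at most $\varepsilon T$.

*Concentration.* By (3) and $e^y\le1+y+y^2$ for $|y|\le1$, each unsplit interval satisfies $\mathbb E_te^{Y/W_k}\le e^{C\mu/W_k}$. By Ville's inequality, with probability at least $1-e^{-\lambda}$ all partial sums obey $\sum Y\le C\sum\mu+\lambda W_k$. Take $\lambda=\ln(2^{k+1}W_k/\delta)$ and a union bound over offsets and over $k$.

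At most $2W_k$ steps of $[1,T]$ lie outside completed intervals, and $W_k\le\Gamma(\varepsilon)/\varepsilon$. This proves the displayed bound. For the last claim, take $\varepsilon$ of order $\sqrt{\Gamma_0/T}$ if $T\ge\Gamma_0$, and use $\mathrm{Reg}(T)\le T$ otherwise. ∎

## B PAC Lower Bound

**Theorem 5.** There are universal constants $c',\varepsilon_0>0$ with the following property. Let $S,A,B\ge2$, $\varepsilon\le\varepsilon_0$ and $B/\varepsilon\le m\le c'BSA/\varepsilon^2$. For every algorithm there is a communicating MDP in $\mathcal M_B$ on which $N(\varepsilon,m)\ge c'BSA/\varepsilon^2$ with probability at least $1/40$.

*Proof.* We adapt the construction of [5]. Let $p=1/(2B)$ and $\alpha=100\varepsilon\le1/2$. The initial state $g$ gives reward $1$ and is left with probability $p$. Every other state $s$ gives reward $0$ and has a special action $a_s$, chosen uniformly and independently. The special action leads to $g$ with probability $p(1+\alpha)$, and the others do so with probability $p$. Whenever the next state is not $g$, it is uniform on the remaining states.

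The optimality equation holds with $h(g)=1/(p(2+\alpha))\le B$ and $h=0$ elsewhere. Non-special actions outside $g$ have gap $\alpha/(2+\alpha)\in[40\varepsilon,50\varepsilon]$, and all other gaps are zero.

Let $T=\lfloor B(S-1)A/(288\alpha^2)\rfloor$. Fix $s\ne g$ and the other special actions, and compare with the MDP in which $s$ has no special action. Each play of $(s,a_s)$ contributes relative entropy at most $\alpha^2/B$. The expected number of visits to $s$ by time $T$ is at most $T/(S-1)$. By Pinsker's inequality, the total variation distance up to time $T$, averaged over $a_s$, is at most $1/24$.

In all these MDPs, $u_i=\mathbb P(s_i\ne g)$ satisfies $u_{i+1}\ge p+(1-\frac52p)u_i$. Hence $u_i\ge1/3$ for $i>2B$. Let $\pi_i(a\mid s)$ be the probability, given the earlier history, that the algorithm would play $a$ if $s_i=s$. For $2B<i\le T$, averaging over $a_s$ gives
$$\mathbb E\big[\mathbb 1\{s_i\ne g\}(1-\pi_i(a_s\mid s))\big]\ge\tfrac13(1-1/A)-\tfrac1{24}\ge\tfrac18.$$
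Given $s_i\neq g$, the state $s_i$ is uniform and independent of the earlier history. Thus $\mathbb E\,\mathrm{gap}(x_i)\ge5\varepsilon$.

By (2), for $2B<t\le T-m$ we have $\mathbb E\Delta_t(m)\ge4\varepsilon$ and $\Delta_t(m)\le51\varepsilon$. Each such time is therefore a mistake with probability at least $1/20$. For small $c'$ and $\varepsilon_0$ there are at least $T/2$ such times. With probability at least $1/40$, at least a fraction $1/40$ of them are mistakes. This holds on average over the special actions, and hence for some choice of them. ∎

## C Planning Problem of RAMP

Fix a level. Clipping a function at its minimum plus $2B$ is monotone and commutes with adding constants, so it is nonexpansive in the supremum norm. Hence $\mathcal T$ is a monotone $(1-1/m)$-contraction. Its fixed point $V^\infty$ takes values in $[0,m]$. The iterates from $0$ increase, so the planned $V$ satisfies
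$$V\le\mathcal TV,\qquad\|V-V^\infty\|_\infty\le1/\bar n. \tag{4}$$

A sample of $n$ outcomes from $P$, with empirical measure $\hat P$, is *$\xi$-accurate* for $f$ if
$$|\hat Pf-Pf|\le\sqrt{v\xi/n}+B\xi/n\quad\text{and}\quad|\hat Pf^2-v|\le v/2+B^2\xi/n,\qquad\text{where }v=Pf^2. \tag{5}$$
Put $\tilde h=h+h^2/m\in[0,2B]$ and $g_s=R+\tilde h(s')-\tilde h(s)$.

**Lemma 1 (Approximate optimism).** Suppose that for every $s$, the pair $(s,\pi^\star(s))$ is empty or has a training half that is $(\ell/6)$-accurate for $g_s$. Then every nonempty greedy pair $x$ satisfies
$$\rho\le\hat P_xf_x+b(x)+6\varepsilon_j.$$

*Proof.* Let $x=(s,\pi^\star(s))$ be nonempty and put $q=P_x(h-h(s))^2$. Since $|P_xh-h(s)|\le1$,
$$P_xg_s=\rho+\frac{q+2h(s)(P_xh-h(s))}{m}\ge\rho+\frac qm-2\varepsilon_j.$$
Also $|\tilde h(s')-\tilde h(s)|\le3|h(s')-h(s)|$, so $v=P_xg_s^2\le2+18q$. Apply (5) with $\xi=\ell/6$, and use $\sqrt{v\xi/n}\le v/(18m)+9m\xi/(2n)$. This gives
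$$\hat P_xg_s+b(x)\ge\rho-3\varepsilon_j.$$

Let $w=\tilde h+m(\rho-5\varepsilon_j)$. It has span at most $2B$ and satisfies $w\le m(\rho-3\varepsilon_j)\le m$. The last display therefore gives $Q_w(s,\pi^\star(s))\ge w(s)$, which also holds at empty pairs. Thus $\mathcal Tw\ge w$, and so $V^\infty\ge w$.

By (4), $\min V\ge m(\rho-6\varepsilon_j)$. At a nonempty greedy pair $x=(s,a)$,
$$V(s)\le Q_V(x)\le b(x)+\hat P_x[R+V(s')]-(\min V)/m.$$
Rearranging proves the lemma. ∎

**Lemma 2 (A single test).** Fix the sizes of all blocks and the contents of all blocks except the one at $x$. If that block is drawn i.i.d. from $P_x$, it fails (1) with probability at most $e^{-\ell^2/2}$.

*Proof.* For $u\in[0,m]$, let $V^u$ be the fixed point obtained when $Q_V(x)$ is replaced by the constant $u$. It does not depend on the block at $x$. The inequality
$$\|V^u-V^{u'}\|_\infty\le\max\big\{|u-u'|,\ (1-1/m)\|V^u-V^{u'}\|_\infty\big\}$$
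shows that $V^u$ is $1$-Lipschitz in $u$. Moreover, $V^\infty=V^u$ for $u=Q_{V^\infty}(x)$.

Take a grid of mesh $1/\bar n$ for $u$. By (4), $f_x$ is within $4/\bar n$ of one of $m\bar n+1$ fixed functions. By Lemma 7, both halves are $L$-accurate for $f_x$, except with probability $8(m\bar n+1)e^{-\ell^2}\le e^{-\ell^2/2}$.

In that case the left side of (1) is at most $2\sqrt{vL/n}+2BL/n$, where $v\le2\check P_xf_x^2+2B^2L/n$. So the block passes. ∎

## D Details of PAC Analysis

The numerical inequalities involving $\ell$ hold for large $c_0$, because $\ell\ge c_0$ and $2SAm/\delta\le2^{\ell/c_0}$. In particular, $\bar n\ge m^2SA\ell^3$.

### D.1 Counting Events and Interruptions

**Lemma 3.** On every trajectory, level $j$ has at most $K=3SA\ell$ events (installations and rejections) and at most $35\cdot2^jSA\ell^2$ interruptions.

*Proof.* There are at most $SA$ rejections. A pair has at most $\ell+1$ installations without an intervening rejection. So there are at most $SA+2SA(\ell+1)\le K$ events.

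Between events at a pair that is empty or has $n<\bar n$, that pair is charged total bonus at most $4m\ell$. All such charges sum to at most $4m\ell(SA+K)\le16mSA\ell^2$. Blocks of size $\bar n$ contribute at most $m^2\ell/\bar n\le B/2$ to any segment. Hence at most $32\cdot2^jSA\ell^2$ segments spend more than $B$. At most $K$ others are interrupted by an installation. ∎

### D.2 Failure Events and Their Probabilities

For a block $\beta$ installed at $x$, let $\xi_\beta$ be the least $\xi\ge L$ such that its test half is $\xi$-accurate for $f_x$ under every $V$ planned while $\beta$ is held. Let $E_j$ be the event that all of the following hold at level $j$:

- (i) the level is never frozen;
- (ii) $\sum_\beta\xi_\beta\le12c_1SA\ell^3$, where the sum is over all blocks ever installed;
- (iii) the hypothesis of Lemma 1 always holds.

**Lemma 4.** $\mathbb P(E_j^c)\le\delta/(4m_j^2)$.

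*Proof.* For each pair $x$ and each $k\ge0$, draw in advance an independent infinite list of i.i.d. outcomes from $P_x$. Let the buffer opened by the $k$th event at $x$ read its outcomes from this list, with $k=0$ for the initial buffer. Other levels and frozen play use independent randomness. This construction leaves the law of the interaction unchanged.

A *word* is a feasible sequence of at most $K$ events, each recorded by its type and its pair. There are at most $(2SA+1)^K\le e^{SA\ell^2/4}$ words. Each prefix of a fixed word determines which lists supply the current blocks, and with what sizes. It therefore defines a planned value function and test results as functions of the lists, whether or not the word actually occurs. We bound probabilities for each fixed word and never condition on its occurrence.

(i) Fix a word with $SA$ rejections. Let $D_i$ be the event that the $i$th rejected block fails (1) in the configuration just before its rejection. If the word occurs, then all the $D_i$ occur.

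By Lemma 2, $D_i$ has probability at most $e^{-\ell^2/2}$ conditionally on all lists except the one supplying that block. This list appears in no later configuration, so $D_{i+1},D_{i+2},\dots$ do not depend on it. Integrating out the rejected lists in order gives $\mathbb P(\bigcap_iD_i)\le e^{-SA\ell^2/2}$. A union bound over words shows that (i) fails with probability at most $e^{-SA\ell^2/4}$.

(ii) Fix a word and condition on all its training halves. Its value functions, of which there are at most $K+1$, are then fixed. The quantities $\xi_\beta$ defined by the word are then independent. For $y\ge\ell^2$, Lemma 7 gives $\mathbb P(\xi_\beta>c_1y)\le4(K+1)e^{-y}$. Hence
$$\mathbb E\,e^{\xi_\beta/(2c_1)}\le e^{\ell^2/2}+4(K+1)\le e^{\ell^2}.$$
There are at most $K$ blocks, so Markov's inequality gives $\mathbb P(\sum_\beta\xi_\beta>4c_1K\ell^2)\le e^{-K\ell^2}$. A union bound over words shows that (ii) fails with probability at most $e^{-SA\ell^2}$.

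(iii) The functions $g_s$ are deterministic. Apply Lemma 7 and a union bound over states, lists and sizes. The failure probability is at most $4S(K+1)(\ell+1)e^{-\ell/(6c_1)}$.

Each of the three bounds is at most $\delta/(12m^2)$. ∎

### D.3 Decomposition of Optimality Gap

Fix $\eta\in(0,1]$. Suppose that time $t$ lies in a segment of level $j$ with value function $V$. Define
$$\eta_t=\max\{\eta,\varepsilon_j\},\qquad U=V-\min V\in[0,2B],\qquad\Phi_t=U+\frac{\eta_t}{B}U^2\in[0,6B].$$
Let $\bar b_t=\min\{b(x_t),B\}$, or $\bar b_t=0$ if the level is frozen. For a large universal constant $c_2$, define the *defect*
$$d_t=\Big(\rho-r(x_t)-P_{x_t}\Phi_t+\Phi_t(s_t)-c_2(\eta_t+\bar b_t)\Big)_+ .$$
It is $\mathcal F_t$-measurable and always at most $7B$.

**Lemma 5.** On $E_j$, the defects at level $j$ sum over all time to at most $CBSA\ell_j^3/\eta$. If in addition $2^j\ge SA\ell_j^2/\eta$, they are all zero.

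*Proof.* Write $s=s_t$, and write $P,\hat P,r,f,b,n$ for the quantities at $x_t$. If $b\ge B$, then $d_t=0$ provided that $c_2\ge7$. Otherwise $x_t$ holds a block $\beta$, and $\bar b_t=b$.

Put $v=Pf^2$ and $e=(\hat Pf-Pf)_+$. The block passes (1), and its test half is $\xi_\beta$-accurate with $\xi_\beta\ge L$. Therefore
$$e\le C\big(\sqrt{v\xi_\beta/n}+B\xi_\beta/n\big). \tag{6}$$
Lemma 1 gives
$$r+PU-U(s)\ge\rho-e-b-6\eta_t. \tag{7}$$
In particular, $U(s)-PU\le7+e+b$. Since $v\le2+2P(U-U(s))^2$,
$$PU^2-U(s)^2=P(U-U(s))^2-2U(s)(U(s)-PU)\ge\frac v2-29B-4B(e+b).$$
Multiply this by $\eta_t/B$ and add (7). Then use (6) and the AM–GM inequality:
$$\rho-r-P\Phi_t+\Phi_t(s)\le35\eta_t+5b+5e-\frac{\eta_tv}{2B}\le35\eta_t+5b+\frac{CB\xi_\beta}{\eta_tn}. \tag{8}$$

If $n=\bar n$, the last term is at most $C\eta_t$, by (ii) and $\bar n\ge m^2SA\ell^3$. Then $d_t=0$ for large $c_2$. Any other block is played at most $4n$ times, so its defects sum to at most $CB\xi_\beta/\eta$. The first claim now follows from (ii).

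If $2^j\ge SA\ell^2/\eta$, then (ii) bounds the last term of (8) by $CB2^j\ell/n=Cb$. So $d_t=0$ for large $c_2$. ∎

**Lemma 6.** Let $\tau\ge t$ be a bounded stopping time, and let $Z$ be the number of segments that meet $[t,\tau)$. With $c_3=6+3c_2$,
$$\mathbb E_t\sum_{i=t}^{\tau-1}(\rho-R_i)\le\mathbb E_t\Big[c_2\eta(\tau-t)+c_3BZ+\sum_{i=t}^{\tau-1}d_i\Big].$$

*Proof.* By the definition of the defect,
$$\rho-r(x_i)\le P_{x_i}\Phi_i-\Phi_i(s_i)+c_2(\eta_i+\bar b_i)+d_i.$$
The function $\Phi_i$ and the event $\{i<\tau\}$ are $\mathcal F_i$-measurable. Under the expectation we may therefore replace $r(x_i)$ by $R_i$ and $P_{x_i}\Phi_i$ by $\Phi_i(s_{i+1})$.

Within a segment $\Phi_i$ does not change, so these terms telescope to at most $6B$. Within a segment we also have $\sum\varepsilon_j\le B$ and $\sum\bar b_i\le2B$. Finally, $\eta_i\le\eta+\varepsilon_j$. ∎

### D.4 Proof of Theorem 4

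A *run* is a sequence of consecutive segments that starts at level $0$ and lasts until the next interruption.

**Part 1.** From here on, $m$ denotes a window length. Fix a power of two $m\ge B$, and put
$$\eta=B/m,\qquad I=\lceil\log_2(1/\eta)\rceil,\qquad\Lambda=\log_2(2SAm/\delta).$$
Let $\iota_i$ indicate that step $i$ interrupts a segment of level at most $I$. This is $\mathcal F_i$-measurable, since it depends only on the chosen pair, the bonuses and the buffer counts.

*Counting segments.* Consider an interval of at most $m$ steps. Among the segments of one run that meet it, all but the first and the last are completed inside it. These have distinct levels at most $I$, because $m_I\ge m$. So each run contributes at most $I+3$ segments.

Likewise, among the runs that meet the interval, all but the first and the last lie inside it. They cannot reach level $I+1$, so each ends at a step with $\iota_i=1$. Thus
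$$Z\le(I+3)\Big(2+\sum_i\iota_i\Big), \tag{9}$$
where the sum is over the interval.

*Bounding one window.* Define
$$y_i=d_i+c_3B(I+3)\iota_i,\qquad Y_t=\min\Big\{m,\ \sum_{i=t}^{t+m-1}y_i\Big\}.$$
Let $\tau$ be the first $i\in[t,t+m)$ with $y_t+\dots+y_i>m$, or $\tau=t+m$ if there is none. Apply Lemma 6 and (9) before $\tau$, where the $y_i$ sum to at most $Y_t$. The remaining steps lose at most $m\mathbb 1\{\tau<t+m\}\le Y_t$. Hence
$$m\Delta_t(m)\le CB(I+3)+2\,\mathbb E_tY_t. \tag{10}$$

*Summing over windows.* By Lemma 4, all the events $E_j$ hold with probability at least $1-\delta/3$. Assume that they do. The condition $2^j\ge SA\ell_j^2/\eta$ holds for all $j>C\Lambda$, and the remaining levels have $\ell_j\le C\Lambda$. Lemmas 3 and 5 then give
$$\sum_{i=1}^\infty y_i\le\frac{CBSA\Lambda^4}{\eta}+CB(I+3)\,2^ISA\Lambda^2\le CSAm\Lambda^4.$$

Apply Lemma 8 to $Y_t/m$ along each residue class of $t$ modulo $m$, with $\lambda=\ln(4m^2/\delta)$. Over all classes and all powers of two $m$, the total failure probability is at most $\delta/2$. The windows in one class are disjoint, so
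$$\sum_{t=1}^\infty\mathbb E_tY_t\le m\Big(2\sum_iy_i+2m\lambda\Big)\le CSAm^2\Lambda^4.$$
Thus $\mathbb E_tY_t\le B$ at all but $CSAm^2\Lambda^4/B$ times. Whenever $\mathbb E_tY_t\le B$, (10) gives $\Delta_t(m)\le C\eta\log_2(2/\eta)$.

For $m=W(\varepsilon)$ and large enough $c$, this last quantity is at most $\varepsilon$. Substituting $m\le2cB\varepsilon^{-1}\log_2(2/\varepsilon)$ into the count proves Part 1.

**Part 2** follows from Part 1 and Theorem 3.

**Part 3.** If $T\le BSA$, then $\mathrm{Reg}(T)\le T\le\sqrt{BSAT}$. Otherwise put $\eta=\sqrt{BSA/T}$, $I=\lceil\log_2(1/\eta)\rceil$ and $\Lambda=\log_2(2BSAT/\delta)$.

Every finished run either ends at a level at most $I$ or lasts at least $B/\eta$ steps. By Lemma 3, the number of runs begun by time $T$ is therefore always at most
$$J:=1+\eta T/B+C2^ISA\Lambda^2\le CSA\Lambda^2/\eta.$$
Only $O(\Lambda)$ levels are reached by time $T$, so $Z\le C\Lambda J$.

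On $E_j$, Lemma 5 bounds the defects of level $j$. Off $E_j$, they sum to at most $7Bm_jJ$ up to time $T$. By Lemma 4, this contributes at most $2^{1-j}J$ in expectation. Lemma 6 with $t=1$ and $\tau=T+1$ now yields
$$\mathbb E\,\mathrm{Reg}(T)\le C\big(\eta T+B\Lambda J+BSA\Lambda^4/\eta\big)\le C\sqrt{BSAT}\,\Lambda^4.\qquad∎$$

## E General Concentration Bounds

**Lemma 7.** There is a universal constant $c_1\ge1$ with the following property. Let $f$ be fixed with $|f|\le3B$, and let $y\ge1$. With probability at least $1-4e^{-y}$, an i.i.d. sample of size $n$ is $c_1y$-accurate for every $f'$ with $|f'|\le3B$ and $\|f'-f\|_\infty\le4/n$.

*Proof.* Let $v=Pf^2$. The variance of $f$ is at most $v$, and that of $f^2$ is at most $9B^2v$. By Bernstein's inequality, with probability at least $1-4e^{-y}$,
$$|\hat Pf-Pf|\le\sqrt{\frac{2vy}n}+\frac{4By}n,\qquad|\hat Pf^2-v|\le\sqrt{\frac{18B^2vy}n}+\frac{6B^2y}n\le\frac v2+\frac{15B^2y}n.$$
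Replacing $f$ by $f'$ changes each of $Pf$, $\hat Pf$ and $\sqrt v$ by at most $4/n$. It changes each of $v$ and $\hat Pf^2$ by at most $24B/n$. A large $c_1$ absorbs these changes in (5). ∎

The last lemma extends the final concentration lemma of [1] from Bernoulli to bounded variables.

**Lemma 8.** Let $X_k\in[0,1]$ be adapted to a filtration, and let $p_k$ be its conditional mean given the past. With probability at least $1-e^{-\lambda}$,
$$\sum_{k\le n}p_k\le2\sum_{k\le n}X_k+2\lambda\quad\text{for all }n.$$

*Proof.* Since $e^{-x}\le1-x/2$ on $[0,1]$, the process $\exp\sum_{k\le n}(p_k/2-X_k)$ is a nonnegative supermartingale starting at $1$. Apply Ville's inequality. ∎
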